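# Metastability of a zeroth-order multiscale sampler: a cube-root Arrhenius law and selection of the wrong mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale sampler of Pavliotis, Stuart and Vaes, recently analyzed by Della Noce and Vaes, approximates Langevin dynamics using finite differences along $J$ Ornstein–Uhlenbeck directions with correlation time $\varepsilon$. We determine its large deviations for a concentrated target $e^{-\beta\Phi}$, $\beta\to\infty$, and a small finite-difference step. If $\varepsilon\ll\beta^{-2}$, the invariant distribution has the Gibbs rate function. If $\beta^{-2}\ll\varepsilon\lesssim\beta^{-1}$, the Arrhenius law fails: exit times and the invariant distribution are governed by the speed $(\beta/\varepsilon)^{1/3}$ and by an explicit potential on the Reeb graph of $\Phi$. The sampler can then put asymptotically all its mass on modes that are negligible for the target. The results hold in every dimension, for every $J$ and for every Morse potential on the torus.

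## 1. Introduction

This paper concerns the behaviour of a derivative-free sampler when its target
$$\pi_\beta(d\theta)\propto e^{-\beta\Phi(\theta)}\,d\theta,\qquad\theta\in\mathbf T^d,$$
becomes concentrated. In Bayesian inversion, $\beta\to\infty$ is the limit of small observational noise. The sampler was introduced in [12] and generalized in [4]. It replaces the gradient in overdamped Langevin dynamics by finite differences along $J$ random directions, which we call *probes*. The probes are Ornstein–Uhlenbeck processes with correlation time $\varepsilon$.

Langevin dynamics needs a time $e^{\beta H+o(\beta)}$ to leave a well of depth $H$, and its invariant distribution concentrates on the global minima. How small must $\varepsilon$ be for the sampler to behave in this way, and what happens otherwise?

The relaxation time in a well is of order $1/\beta$, so one might expect $\varepsilon\ll1/\beta$ to suffice. The threshold is in fact $\beta^{-2}$. For $\beta^{-2}\ll\varepsilon\ll\beta^{-1}$ and $d\ge2$, we prove that the time $\tau$ needed to climb from a local minimum $m$ to the level $b$ satisfies
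$$\log\mathbf E\tau\sim\Big(\frac{J\beta}{\varepsilon}\Big)^{1/3}\int_{\Phi(m)}^b\Big(\max_{C(s)}|\nabla\Phi|\Big)^{-2/3}ds ,\tag{1.1}$$
where $C(s)$ is the component of $\{\Phi=s\}$ surrounding $m$. The effective barrier of a well thus scales as $\text{depth}^{1/3}\times\text{width}^{2/3}$.

**Comparison with other results from the literature.** The error estimates of [4, 12], recalled in Section 2.2, concern a fixed target. The closest results on rare events are the following.

- Large deviations for slow–fast diffusions in which the fast time scale is comparable to the temperature are studied in [13]. Here this corresponds to $\varepsilon\asymp\beta^{-2}$. For drifts quadratic in a fast Gaussian process, Hamiltonians are computed in [2, 3]. Our Gaussian ansatz and its Riccati equation are those of [2]. Our regime is different, because the probes leave their natural scale and the slow variable can feed back on their relevant components.
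- Escape from fluctuating potentials has long been studied in physics [6]. For a potential switched on and off at random, [11] finds that large excursions take place while the potential is off. Our mechanism is related, but the switch is continuous and acts in one direction of space.
- Gradient noise is known to change the energy levels that govern stochastic gradient descent [1]. In that setting the speed remains the inverse step size.
- Reeb graphs appear in the averaging of Hamiltonian systems [9, Chapter 8]. The running maximum in (3.3) below is the formula of Freidlin and Wentzell for diffusions on a circle, generalized in [8].

**Our contributions.**

- For $\beta^{-2}\ll\varepsilon\lesssim\beta^{-1}$, we prove a large deviation principle for the invariant distribution and find the logarithmic asymptotics of exit times, with exact constants.
- We identify a second transition. Barriers are lowered further when $\beta\varepsilon\lambda>J/2$, where $\lambda$ is an eigenvalue of the Hessian of $\Phi$ along a level set.
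- We prove that the Gibbs rate function is recovered when $\varepsilon\ll\beta^{-2}$, and that the sampler can select the wrong mode above this threshold.

**Plan of the paper.** Section 2 presents the method and Section 3 the results. The two regimes are treated in Sections 4 and 5, and Section 6 lists open questions. The appendix solves a matrix minimization problem.

## 2. The numerical method

### 2.1. Description of the method

The integers $d,J\ge1$ are fixed.

**Assumption 1 (standing assumption).** The maps $G\colon\mathbf T^d\to\mathbf R^K$ and $\ell\colon\mathbf R^K\to\mathbf R$ are smooth, and $\Phi=\ell\circ G$ is a Morse function.

Applied to the loss $\beta\ell$, the dynamics of [4] reads
$$\begin{aligned}d\theta_t&=-\frac{\beta}{J\sigma}\sum_{j=1}^J\big\langle\nabla\ell(G(\theta_t)),G(\theta_t+\sigma\xi^j_t)-G(\theta_t)\big\rangle\,\xi^j_t\,dt+\sqrt2\,dW_t,\\ d\xi^j_t&=-\varepsilon^{-1}\xi^j_t\,dt+\sqrt{2/\varepsilon}\,dW^j_t,\qquad j=1,\dots,J,\end{aligned}\tag{DFOL}$$
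with independent Brownian motions $W,W^1,\dots,W^J$. We regard $\Xi=(\xi^1,\dots,\xi^J)$ as a $d\times J$ matrix. The parameters $\varepsilon,\sigma>0$ depend on $\beta$.

### 2.2. Summary of previous results

By [4, Section 3.1], (DFOL) has a unique invariant distribution, under which $\Xi$ is standard Gaussian. We denote its $\theta$-marginal by $\mu_\beta$. By [4, Section 3.3], for $\varepsilon,\sigma\le1$,
$$|\mu_\beta(f)-\pi_\beta(f)|\le C_\beta\big(\sigma^2+\varepsilon/\sqrt J\big)\|f\|_{W^{2,\infty}}.$$
The constant $C_\beta$ is not tracked there. It involves the inverse of the Langevin generator, which is exponentially large in $\beta$ when there are several wells.

### 2.3. Why the exponent is one third

The following heuristic is not used in the proofs. Take $d=J=1$ and a slope of order one. Keeping $|\xi|\le r$ for a time $T$ has log-probability of order $-T/(\varepsilon r^2)$, and it reduces the drift to $\beta r^2$. The noise $W$ then climbs a unit distance at a cost of order $1/T+\beta r^2$. Optimizing over $T$ and $r$ gives $(\beta/\varepsilon)^{1/3}$, which is much smaller than $\beta$ exactly when $\beta^2\varepsilon\gg1$.

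### 2.4. Notation

We write $g=\nabla\Phi$ and use the Frobenius norm for matrices. The constants $c,C>0$, and those implicit in $\lesssim$, are independent of $\beta$.

We abbreviate large deviation principle to LDP. A *weak* LDP has a lower semicontinuous rate function, and its upper bound is required only on compact sets. At any given speed, every sequence of probability measures on a separable metric space has a subsequence satisfying a weak LDP. This follows from [5, Theorem 4.1.11] and a diagonal argument over a countable base.

A *contour* is a connected component of a level set of $\Phi$. Collapsing each contour to a point gives the *Reeb graph* $\Gamma$. It is a finite connected graph whose vertices are the contours containing critical points.

An open edge $e$ corresponds to an open set $\Omega_e\subset\mathbf T^d$. This set is a union of regular contours $C_e(s)$, with the level $s$ ranging over an interval, and it is diffeomorphic to the product of that interval with one contour. Since the fundamental group of $\mathbf T^d$ is abelian, $\Gamma$ has at most one cycle [10]. We identify functions on $\Gamma$ with functions on $\mathbf T^d$ that are constant on contours.

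## 3. Main results

The first two theorems concern the following regime.

**Assumption 2.** As $\beta\to\infty$,
$$\beta^2\varepsilon\to\infty,\qquad\beta\varepsilon/J\to\kappa\in[0,\infty),\qquad\sigma=o\big((\varepsilon/\beta)^{1/3}\big).$$

### 3.1. The effective potential

At a regular point $\theta$, let $\lambda_1\ge\dots\ge\lambda_{d-1}$ be the eigenvalues of the quadratic form $\nabla^2\Phi(\theta)$ restricted to $g(\theta)^\perp$. Set $\lambda_j=0$ for $j\ge d$. The *effective number of probes* is
$$N_\kappa(\theta)=\sum_{j=1}^J\nu\big(\kappa\lambda_j(\theta)\big),\qquad\nu(x)=\begin{cases}1,&x\le\frac12,\\[2pt]\dfrac{\sqrt{4x-1}}{2x},&x>\frac12.\end{cases}\tag{3.1}$$
Thus $0<N_\kappa\le J$, with equality if $\kappa\lambda_1\le\frac12$. Define
$$w(\theta)=\Big(\frac{N_\kappa(\theta)}{|g(\theta)|}\Big)^{2/3},\qquad w_e(s)=\min_{C_e(s)}w.\tag{3.2}$$
Each $w_e$ is continuous and positive. It is also integrable, because the Morse property gives $|g|^2\ge c\operatorname{dist}(\Phi,\{\text{critical values}\})$.

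The *effective potential* $V$ is the continuous function on $\Gamma$ with $\min V=0$ determined by two rules.

- On each edge that is not part of a cycle, $dV/ds=w_e(s)$.
- If there is a cycle, parametrize it by $r\in\mathbf R/\mathbf Z$. Let $\Psi\colon\mathbf R\to\mathbf R$ be a primitive of the form $w_e(s)\,ds$ along it, with the orientation chosen so that $\Psi(1)\le\Psi(0)$. On the cycle,
$$V(r)=\Psi(r)-\max_{r'\ge r}\Psi(r')+\text{constant}.\tag{3.3}$$

### 3.2. Invariant distribution and exit times

**Theorem 3.1 (invariant distribution).** Under Assumption 2, $\mu_\beta$ satisfies the LDP with speed $(\beta/(J\varepsilon))^{1/3}$ and rate function $V$.

*Proof.* See Section 4.4.

Let $D$ be a component of $\{\Phi<b\}$ whose closure contains exactly one critical point $m$. There is one edge at $m$ if $d\ge2$, and there are two if $d=1$. Put
$$H_D=\min_{e\text{ at }m}\int_{\Phi(m)}^bw_e(s)\,ds,\qquad\tau_D=\inf\{t:\theta_t\notin D\}.$$

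**Theorem 3.2 (cube-root Arrhenius law).** Fix $\theta_0\in D$ and let $\Xi_0$ be standard Gaussian. Under Assumption 2,
$$\Big(\frac{J\varepsilon}\beta\Big)^{1/3}\log\mathbf E\tau_D\to H_D,\qquad\Big(\frac{J\varepsilon}\beta\Big)^{1/3}\log\tau_D\to H_D\quad\text{in probability}.$$

*Proof.* See Section 4.5.

**Remark 3.3.** For $\kappa=0$ this is (1.1). The minimum in (3.2) appears because motion along a contour has no cost at this speed, so each contour is crossed at its cheapest point.

For $\kappa>0$, probes with large tangential components push $\theta$ towards points where they are orthogonal to the gradient. This helps to switch off the drift, and it becomes worthwhile when $\kappa\lambda_j>\frac12$.

**Example 3.4.** Suppose that $\Phi=\frac\lambda2|\theta-m|^2$ on a ball $D$ of radius $R$. Then
$$H_D=\tfrac34N^{2/3}\lambda^{1/3}R^{4/3},\qquad N=\min\{J,d-1\}\,\nu(\kappa\lambda)+(J-d+1)_+.$$
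If $J<d$ and $\kappa>0$, the bound $\nu(x)\le x^{-1/2}$ gives $H_D\le\frac34J^{2/3}\kappa^{-1/3}R^{4/3}$. With fewer probes than dimensions, the barrier therefore stays bounded however deep the well is made.

### 3.3. The threshold for mode selection

**Theorem 3.5 (Gibbs regime).** If $\beta^2\varepsilon\to0$ and $\sigma\to0$, then $\mu_\beta$ satisfies the LDP with speed $\beta$ and rate function $\Phi-\min\Phi$. In particular, it concentrates on the global minimizers of $\Phi$.

*Proof.* See Section 5.

**Corollary 3.6 (wrong mode).** For all $d,J\ge1$ and $\kappa\ge0$, there is a smooth Morse function $\Phi$ with a unique global minimizer $m$ such that, under Assumption 2, some neighbourhood $O$ of $m$ satisfies
$$\pi_\beta(O)\to1,\qquad\mu_\beta(O)\to0.$$

*Proof.* See Section 4.6.

## 4. Proofs of the main results (cube-root regime)

### Comments on the proof strategy

We extract a limiting rate function and then identify it. Changes of measure show that it is constant on contours and has slope at most $w_e$. Lyapunov functions, built as perturbed test functions in the spirit of [7], give the opposite inequality up to a term involving the stationary current. Conservation of this current then determines the rate function.

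Assumption 2 is in force throughout this section.

### 4.1. Rescaling

Set
$$\delta=(J\varepsilon/\beta)^{1/6},\qquad\gamma=(J/(\beta\varepsilon))^{1/2},\qquad\bar\sigma=\sigma\sqrt{\gamma/\delta}.$$
The speed in Theorem 3.1 is $\delta^{-2}$, and Assumption 2 gives
$$\gamma\to\kappa^{-1/2}\in(0,\infty],\qquad\gamma\delta\to0,\qquad\sigma=o(\delta^2),\qquad\bar\sigma=o(\delta).\tag{4.1}$$
Measure time in units of $\delta^4$ and put $Z=(z_1,\dots,z_J)=\sqrt{\delta/\gamma}\,\Xi$. The process $X=(\theta,Z)$ solves
$$d\theta=-Zq\,dt+\sqrt2\,\delta^2dW,\qquad dZ=-\gamma\delta Z\,dt+\sqrt2\,\delta\,dB,$$
where $B$ is a matrix Brownian motion independent of $W$, and $q=q(\theta,Z)\in\mathbf R^J$ has entries
$$q_j=\int_0^1\big\langle\nabla\ell(G(\theta)),\nabla G(\theta+t\bar\sigma z_j)z_j\big\rangle\,dt.$$
We denote the semigroup by $P_t$ and the generator by
$$\mathcal L=-Zq\cdot\nabla_\theta+\delta^4\Delta_\theta-\gamma\delta Z\cdot\nabla_Z+\delta^2\Delta_Z.$$

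Let $y=Z^{\mathsf T}g(\theta)$ and $S=Z^{\mathsf T}\nabla^2\Phi(\theta)Z$. The formula for $q$ gives
$$|q|\lesssim|Z|,\qquad|q-y|+|(Z\cdot\nabla_Z)q-q|\lesssim\bar\sigma|Z|^2.\tag{4.2}$$
On bounded sets, each derivative of $q-y$ is $O(\bar\sigma)$.

For regular $\theta$ and $p>0$, define the positive definite matrix
$$M(\theta,Z,p)=\frac{(S^2+4p|g|^2\mathrm I)^{1/2}-S}{2|g|^2},\qquad\text{which solves}\quad|g|^2M^2+MS=p\,\mathrm I.\tag{4.3}$$
Lemma A.1 shows that, for $\kappa>0$,
$$\min_{Z:\,Z^{\mathsf T}g=0}\Big(|g|^2\operatorname{tr}M(\theta,Z,p)+\frac{|Z|^2}{4\kappa}\Big)=\sqrt p\,|g|\,N_\kappa(\theta).\tag{4.4}$$

### 4.2. Lower bounds on probabilities

Call a sequence of probability measures $\rho=\rho_\delta$ on $\mathbf T^d\times\mathbf R^{d\times J}$ *admissible* if $\rho P_t\le e^{\delta t}\rho$ for all $t\ge0$. Invariant distributions are admissible. The extra generality is needed for exit times.

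**Proposition 4.1.** Suppose that an admissible sequence satisfies a weak LDP with speed $\delta^{-2}$ and rate function $I$. Let $I_0=I(\cdot,0)$.

(a) If $y(\theta,Z)=0$, then $I(\theta,Z)=I_0(\theta)$.

(b) If $I_0$ is finite somewhere, then it is Lipschitz and constant on contours. Its restriction $I_e(s)$ to each edge satisfies
$$0\le I_e(b)-I_e(a)\le\int_a^bw_e\qquad\text{for }a<b.$$

*Proof.* Let $O$ be a neighbourhood of a point $x$, let $\mathcal K$ be compact, and let $t=O(\delta^{-2})$. Admissibility gives $\rho(\mathcal K)\ge e^{-\delta t}\rho(O)\inf_OP_t(\cdot,\mathcal K)$. Hence
$$\min_{\mathcal K}I\le I(x)-\liminf\delta^2\log\inf_OP_t(\cdot,\mathcal K).\tag{4.5}$$

**Step 1. Controlled paths.** Let $\zeta\colon[0,T]\to\mathbf R^{d\times J}$ be smooth, and let $\varphi$ solve $\dot\varphi=-\zeta\zeta^{\mathsf T}g(\varphi)$. Suppose that $X_0$ is close to $(\varphi_0,\zeta_0)$, that $\sqrt2\delta B$ is uniformly close to $\zeta-\zeta_0$, and that $\delta^2W$ is uniformly small. By (4.1), (4.2) and Grönwall's lemma, $X_T$ is then close to $(\varphi_T,\zeta_T)$. Schilder's theorem, (4.5) and lower semicontinuity give
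$$I(\varphi_T,\zeta_T)\le I(\varphi_0,\zeta_0)+\frac14\int_0^T|\dot\zeta|^2dt.\tag{4.6}$$

If $y(\theta,Z)=0$, the controls $tZ/T$ and $(1-t/T)Z$ leave $\theta$ fixed and cost $|Z|^2/(4T)$. Letting $T\to\infty$ proves (a).

Now let $\varphi\colon[0,1]\to\mathbf T^d$ be any smooth curve with $(\Phi\circ\varphi)'<0$. The vector $z=-\varphi'/\sqrt{-(\Phi\circ\varphi)'}$ satisfies $\varphi'=-zz^{\mathsf T}g(\varphi)$. Choose a smooth function $\alpha$ vanishing at $0$ and $1$ with $\int_0^1\alpha^2=1$, and put $r(t)=\int_0^t\alpha^2$. The control
$$\zeta_t=\big(\alpha(t)z(r(t)),0,\dots,0\big)$$
steers $(\varphi_0,0)$ to $(\varphi_1,0)$. So does the slower control $\lambda\zeta_{\lambda^2t}$, whose cost is $\lambda^4$ times that of $\zeta$. Letting $\lambda\to0$ gives
$$I_0(\varphi_1)\le I_0(\varphi_0).\tag{4.7}$$

**Step 2. Lipschitz continuity.** Fix $\theta,\theta'$ at distance $r>0$. Start the process within distance $\eta$ of $(\theta,0)$, and let $T=\lceil c_0r/\delta^2\rceil$ for a small constant $c_0$.

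The process $\hat Z=Z/\delta$ solves $d\hat Z=-\gamma\delta\hat Z\,dt+\sqrt2\,dB$, with $\gamma\delta\le1$. By the Cameron–Martin formula, it stays within distance $\frac12$ of $(1-t)\hat Z_0$ on $[0,1]$ with probability at least $ce^{-C|\hat Z_0|^2}$. Applying this on successive unit intervals shows that the event
$$|Z_t|\le2\eta\ \text{ on }[0,1],\qquad|Z_t|\le\delta\ \text{ on }[1,T]$$
has probability at least $e^{-C(\eta^2+r)/\delta^2}$. On this event the drift moves $\theta$ by at most $C(\eta^2+c_0r)$. This is at most $r/4$ if $c_0$, and then $\eta\le r/8$, are small.

Independently, $\sqrt2\delta^2W_T$ lies within $r/8$ of $\theta'-\theta$ with probability at least $e^{-Cr/\delta^2}$. By (4.5), compactness and lower semicontinuity, some $\theta''$ within distance $r/2$ of $\theta'$ satisfies $I_0(\theta'')\le I_0(\theta)+Cr$. Iterating this and using lower semicontinuity again, we obtain $I_0(\theta')\le I_0(\theta)+2Cr$.

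Any point of $C_e(b)$ can be joined to any point of $C_e(a)$, $a<b$, by a strictly descending curve. By (4.7) and continuity, $I_0$ is constant on regular contours and $I_e$ is nondecreasing. On a critical contour, $I_0$ can take only the finitely many endpoint values of the functions $I_e$. It is therefore constant there too.

**Step 3. A subsolution.** Suppose that $I_e(b)-I_e(a)>\int_a^bw_e$ for two interior levels $a<b$. Choose a smooth $v$ with $v'>w_e$ such that $I_e-v$ increases by some $\Delta>0$ from $a$ to $b$. Add to $v$ a smooth nondecreasing function that rises from $0$ to $\Delta/2$ just after $a$ and is constant afterwards. For the resulting function $u$, the minimum of $I_e-u$ over $[a,b]$ is attained at an interior level $s_*$, and
$$p:=u'(s_*)>w_e(s_*).$$

Let $\theta_*$ minimize $w$ on $C_e(s_*)$, and write $g_*=g(\theta_*)$. Since $p>w(\theta_*)$, we can fix $p'>p$ with
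$$c_*:=p^2|g_*|^2-\sqrt{p'}\,|g_*|N_\kappa(\theta_*)>0.$$
If $\kappa>0$, let $Z_*$ attain the minimum (4.4) for $(\theta_*,p')$, and put $\bar\gamma=\gamma$. If $\kappa=0$, put $Z_*=0$ and $\bar\gamma=0$. Set $x_*=(\theta_*,Z_*)$, $S_*=S(x_*)$, $M=M(x_*,p')$, and
$$F=\exp\Big(\frac{\psi}{\delta^2}+\frac{\bar\gamma|Z|^2}{4\delta}\Big),\qquad\psi=u(\Phi)-\tfrac12q\cdot Mq.$$
With $\alpha=(\gamma-\bar\gamma)\delta$, which tends to zero, direct computation gives
$$\frac{\mathcal LF}F=\frac{-Zq\cdot\nabla_\theta\psi+|\nabla_Z\psi|^2-\alpha Z\cdot\nabla_Z\psi}{\delta^2}+|\nabla_\theta\psi|^2+\Delta_Z\psi-\frac{\bar\gamma^2|Z|^2}4+\delta^2\Delta_\theta\psi+\frac{\bar\gamma\delta dJ}2.$$

We work on the closed ball $\mathcal B$ of radius $r$ about $x_*$, and write $\mathfrak o$ for any quantity bounded there by $Cr+o(1)$. Using $\bar\sigma=o(\delta)$, we find
$$\begin{aligned}-Zq\cdot\nabla_\theta\psi&=-p|q|^2+q\cdot MS_*q+\mathfrak o\,(|q|^2+\delta^2),\\|\nabla_Z\psi|^2-\alpha Z\cdot\nabla_Z\psi&=|g_*|^2|Mq|^2+\mathfrak o\,(|q|^2+\delta^2),\\|\nabla_\theta\psi|^2+\Delta_Z\psi&=p^2|g_*|^2-|g_*|^2\operatorname{tr}M+\mathfrak o.\end{aligned}$$
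Now apply (4.3) and (4.4). When $\kappa=0$, replace (4.4) by the identity $|g_*|^2\operatorname{tr}M=\sqrt{p'}|g_*|J$. For small $r$ and $\delta$,
$$\frac{\mathcal LF}F=(p'-p+\mathfrak o)\frac{|q|^2}{\delta^2}+c_*+\mathfrak o\ge\frac{c_*}2\qquad\text{on }\mathcal B.\tag{4.8}$$

**Step 4. The tilted process stays in $\mathcal B$.** Let $\tau$ be the exit time from $\mathcal B$. Let $\mathbf Q$ be the law with density
$$\frac{F(X_{T\wedge\tau})}{F(X_0)}\exp\Big(-\int_0^{T\wedge\tau}\frac{\mathcal LF}F(X_t)\,dt\Big),$$
where $T$ is chosen below. By Girsanov's theorem, its generator acts on functions bounded in $C^2(\mathcal B)$ as
$$\mathcal L^Ff=\nabla f\cdot Aq-\alpha Z\cdot\nabla_Zf+O(\delta^2),\qquad Av=\Big(-Zv,\,-2\sum_j(Mv)_j\nabla_Zq_j\Big).$$
The $J\times J$ matrix $\mathsf K=-(\nabla q)A$ satisfies
$$\mathsf K=S_*+2|g_*|^2M+\mathfrak o=(S_*^2+4p'|g_*|^2\mathrm I)^{1/2}+\mathfrak o.$$
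It is therefore coercive for small $r$, and
$$\mathcal L^F|q|^2\le-c|q|^2+C\delta^2.\tag{4.9}$$

Introduce the corrected position $\tilde x=x-x_*+A\mathsf K^{-1}q$. By construction, $(\nabla\tilde x)Aq=O(|q|^2)$.

The term containing $\alpha$ is present only when $Z_*=0$. In that case the $Z$-component of $\tilde x$ is $Z+O(|q|)$, and the $\theta$-component of the correction is $-Z\mathsf K^{-1}q$. So (4.2) gives
$$\tilde x\cdot(Z\cdot\nabla_Z)\tilde x=|Z|^2+O\big(|Z||q|+|q|^2+\bar\sigma|Z|^2\big)\ge-C|q|^2.$$
In both cases $\mathcal L^F|\tilde x|^2\lesssim|q|^2+\delta^2$. For large $C_1$, the function $U=|\tilde x|^2+C_1|q|^2$ thus satisfies
$$\mathcal L^FU\lesssim\delta^2,\qquad|x-x_*|^2\lesssim U\lesssim|x-x_*|^2+\bar\sigma^2.$$

Take $T=c_1/\delta^2$ with $c_1\ll r^2$, and start in a sufficiently small neighbourhood $O$ of $x_*$. Dynkin's formula for $U$ gives $\mathbf Q(\tau\le T)\le\frac14$. By (4.9),
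$$\mathbf E^{\mathbf Q}\big[|q(X_T)|^2;\tau>T\big]\lesssim e^{-cT}+\delta^2.$$
For fixed $\eta>0$, let $\mathcal B_\eta=\mathcal B\cap\{|y|\le\eta\}$. Then $\mathbf Q(\tau>T,\,X_T\in\mathcal B_\eta)\ge\frac12$ for small $\delta$. Undoing the change of measure, and using (4.8) and admissibility, we obtain
$$\int_{\mathcal B_\eta}F\,d\rho\ge\tfrac12e^{(c_*/2-\delta)T}\int_OF\,d\rho.$$

On $\mathcal B$, the function $\delta^2\log F$ converges uniformly to $u(\Phi)-\frac12y\cdot My$. We apply the weak LDP to both sides, let $\eta\to0$, and use (a):
$$\max_{(\theta,Z)\in\mathcal B}\big(u(\Phi(\theta))-I_0(\theta)\big)\ge u(s_*)-I_e(s_*)+c_*c_1/2.$$
For small $r$ this contradicts the choice of $s_*$. ∎

### 4.3. Lyapunov functions

Fix a constant $0<\gamma_1<\lim\gamma$. The stationary law of $Z$ has independent $\mathcal N(0,\delta/\gamma)$ entries. Under this law, for every $n$,
$$\mathbf E\big[(1+|Z|)^ne^{\gamma_1|Z|^2/(4\delta)}\big]\lesssim1.\tag{4.10}$$

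**Lemma 4.2.** Let $\psi$ be smooth near a compact set $\mathcal K\subset\mathbf T^d$, with $\nabla\psi=p\nabla\Phi$ for a smooth function $p>0$. Put
$$E=\exp\Big(\frac{\psi(\theta)}{\delta^2}+\frac{\gamma_1|Z|^2}{4\delta}\Big),\qquad\mathcal N=\{|Z|\le R,\ |y|\le R\delta\}.$$
For a suitable $R$, every $A_0>0$ and small $\delta$, the following hold on $\mathcal K\times\{|Z|^2\le A_0/\delta\}$.

(a) $\mathcal LE\le-cE+CE\,\mathbf 1_{\mathcal N}$.

(b) Suppose that $\mathcal K$ contains no critical point and that $p<w$ on a compact set $\mathcal K'\subset\mathcal K$. If $\gamma_1$ is close enough to $\lim\gamma$, there is a smooth $f$ with $c\le f\le2$ such that $F=Ef$ satisfies
$$\mathcal LF\le-cF+CF\,\mathbf 1_{\mathcal N\cap\{\theta\notin\mathcal K'\}}.$$
The first two derivatives of $f$ are $O(\delta^{-2})$.

*Proof.* Write $Y=y/\delta$. Then
$$\frac{\mathcal LE}E=-\frac{p\,y\cdot q}{\delta^2}+p^2|g|^2-\frac{\gamma_1^2}4|Z|^2-\frac{\gamma_1(\gamma-\gamma_1)}2|Z|^2+O(\delta).$$
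By (4.2), replacing $q$ by $y$ produces an error of at most
$$C\frac{\bar\sigma}\delta|Z|^2|Y|\le C\sqrt{A_0}\,\frac\sigma{\delta^2}\sqrt\gamma\,|Z||Y|\le o(1)\big(|Y|^2+\gamma|Z|^2\big).$$
Since $\gamma-\gamma_1\ge c\gamma$, it follows that
$$\frac{\mathcal LE}E\le Q+o(1)(1+|Y|^2),\qquad Q=p^2|g|^2-p|Y|^2-\frac{\gamma_1^2}4|Z|^2.\tag{4.11}$$
There are $R_0,c_0>0$ such that $Q\le-1-c_0|Y|^2$ outside the box $\{|Y|\le R_0,\ |Z|\le R_0\}$. This proves (a).

For (b), take $f=f(\theta,Z,Y)$ smooth and constant outside a bounded set of $(Z,Y)$, and evaluate it at $Y=y/\delta$. The chain rule gives
$$-Zq\cdot\nabla_\theta f=-SY\cdot\nabla_Yf+O(\delta+\bar\sigma/\delta),\qquad\delta^2\Delta_Zf=|g|^2\Delta_Yf+O(\delta).$$
It also gives $Z\cdot\nabla_Zf=O(1)$, $\nabla_\theta f=O(\delta^{-1})$ and $\Delta_\theta f=O(\delta^{-2})$. All other terms of $\mathcal L(Ef)/E$ that contain a derivative of $f$ are therefore $O(\delta+\gamma\delta)$. Hence
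$$\frac{\mathcal L(Ef)}E\le(\mathcal A+Q)f+o(1)(1+|Y|^2),\qquad\mathcal A=|g|^2\Delta_Y-SY\cdot\nabla_Y.\tag{4.12}$$

Let $f_0=e^{-Y\cdot MY/2}$ with $M=M(\theta,Z,p(\theta))$. By (4.3),
$$(\mathcal A+Q)f_0=-\mathcal Df_0,\qquad\mathcal D=|g|^2\operatorname{tr}M+\frac{\gamma_1^2}4|Z|^2-p^2|g|^2.$$
Choose $\gamma_1$ so that $p^{3/2}|g|<N_{1/\gamma_1^2}$ on $\mathcal K'$. This is possible because $p<w$ there and $N_\kappa(\theta)$ is jointly continuous. By (4.4), there is $c_1>0$ such that $\mathcal D\ge2c_1$ whenever $\theta\in\mathcal K'$ and $y=0$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$f=\eta+\chi(|Z|/R_0)\,\chi(|Y|/R_1)\,f_0.$$
First choose $\eta\in(0,1)$ so that $\eta(Q+1+c_0|Y|^2)\le c_1f_0$ on the box. Then choose $R_1\ge R_0$ so that the terms of $\mathcal Af$ containing derivatives of the cutoff are at most $\eta/2$. This is possible because $f_0$ has uniform Gaussian decay for $|Z|\le2R_0$.

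On the support of $f-\eta$ we have $y=O(\delta)$, so $\mathcal D\ge c_1$ there when $\theta\in\mathcal K'$ and $\delta$ is small. Consequently
$$(\mathcal A+Q)f\le-\eta\big(\tfrac12+c_0|Y|^2\big)$$
whenever $\theta\in\mathcal K'$. The same bound holds for every $\theta\in\mathcal K$ off the support of $f-\eta$. On that support, which lies in $\mathcal N$ for $R=2R_1$, the right-hand side of (4.12) is bounded. This proves (b). ∎

Fix a smooth, concave, nondecreasing function $\Theta$ with $\Theta(x)=x$ on $[0,\frac12]$ and $\Theta=1$ on $[2,\infty)$. By concavity, $\mathcal L\Theta(F)\le\Theta'(F)\mathcal LF$. The factor $\Theta'(F)$ vanishes for $|Z|^2\ge A_0/\delta$ if $A_0$ is large, so Lemma 4.2 applies wherever it is needed.

**Corollary 4.3.** Let $a<b<b_1$ be interior levels of an edge $e$, and let $\eta>0$. There are interior levels $a-\eta<a_0<a_1<a$ and an increasing function $u$ on $[a_0,b_1]$ with
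$$u(a_1)\le-1/\eta,\qquad u(a)\le\eta-\int_a^bw_e,\qquad-\eta\le u(b)<0<u(b_1),$$
for which the following holds. Define $E$ with $\psi=u\circ\Phi$. For small $\delta$, there is a smooth $\hat F\colon\Omega_e\times\mathbf R^{d\times J}\to[0,1]$ that vanishes for $\Phi\le a_0$, equals $1$ for $\Phi\ge b_1$, and is at most $2E$ in between. It depends only on $\Phi$ for large $|Z|$, and
$$\mathcal L\hat F\le-cE\,\mathbf 1_{\{a\le\Phi\le b_1,\,E\le1/4\}}+CE\,\mathbf 1_{\mathcal N\cap\{a_1\le\Phi\le a\}}+\delta^{-C}(1+|Z|)^CE\,\mathbf 1_{\{a_0\le\Phi\le a_1\}}.\tag{4.13}$$

*Proof.* Choose a smooth $u$ with $u'>0$, such that $u'$ is slightly smaller than $w_e$ on $[a,b_1]$ and large on part of $(a_1,a)$. Apply Lemma 4.2(b) with
$$\mathcal K=\Omega_e\cap\{a_0\le\Phi\le b_1\},\qquad\mathcal K'=\Omega_e\cap\{a\le\Phi\le b_1\}.$$
Put $\hat F=\zeta(\Phi)\Theta(F)$, where $\zeta$ rises from $0$ to $1$ inside $(a_0,a_1)$. Since $u(b_1)>0$, we have $\hat F=1$ near the level $b_1$, and we extend it by constants. For $\Phi\ge a_1$, inequality (4.13) follows from the lemma. For $\Phi\le a_1$, it follows by differentiation, using $\Theta(F)\le F$ and $|\Theta''(F)|F^2\lesssim F$. ∎

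### 4.4. Invariant distribution

*Proof of Theorem 3.1.* Let $\mu$ be the invariant distribution of $X$. We use repeatedly that $\int\mathcal Lf\,d\mu=0$ for smooth $f$ that is independent of $Z$ when $|Z|$ is large. Pass to a subsequence along which $\mu$ satisfies a weak LDP with rate function $I$. It suffices to show that $\mu_\beta$ satisfies the LDP with rate function $I_0$, and that $I_0=V$.

**Step 1. The marginal has rate function $I_0$.** Let $\psi$ be as in Lemma 4.2 with $\mathcal K=\mathbf T^d$, and put $F=e^{-k/\delta^2}E$ for a large constant $k$. From $\int\mathcal L\Theta(F)\,d\mu=0$ and Lemma 4.2(a),
$$\int_{\{F\le1/2\}}E\,d\mu\lesssim\int_{\mathcal N}E\,d\mu.$$
By (4.10), $\mu(F>\frac12)\lesssim e^{(\max\psi-k)/\delta^2}$. The sets $\mathcal N$ decrease to a compact subset of $\{y=0\}$, on which $I=I_0$ by Proposition 4.1(a). Applying the weak upper bound and letting $k\to\infty$, we get
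$$\limsup\delta^2\log\int e^{\psi/\delta^2}d\mu_\beta\le\max(\psi-I_0).\tag{4.14}$$
Taking $\psi=\eta\Phi$ and $\eta\to0$ shows that $\min I_0=0$, so Proposition 4.1(b) applies.

It follows that $I_0$ is a uniform limit of functions $\psi$ allowed in (4.14). Indeed, replace each $I_e$ by a smooth nondecreasing approximation with the same endpoint values that is constant near both endpoints, and then add $\eta\Phi$. Markov's inequality and (4.14) now give the LDP upper bound for $\mu_\beta$ with rate function $I_0$. The lower bound follows from the weak LDP for $\mu$.

**Step 2. Currents.** Let $\zeta$ be a smooth function equal to $0$ near the bottom of an edge $e$ and to $1$ near its top. Define the upward current
$$j_e=\int_{\Omega_e\times\mathbf R^{d\times J}}\mathcal L(\zeta\circ\Phi)\,d\mu.$$
By stationarity, $j_e$ does not depend on $\zeta$. It also equals $\int\mathcal L\hat F\,d\mu$ for the function $\hat F$ of Corollary 4.3.

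Testing stationarity with a function on $\Gamma$ that equals $1$ near one vertex and $0$ near the others shows that current is conserved at each vertex. Thus $j_e=0$ off the cycle, and a constant current flows around the cycle. Along a further subsequence its direction is fixed, and the limits
$$\Lambda_e=-\lim\delta^2\log|j_e|$$
exist. They equal $+\infty$ off the cycle and take a common value $\Lambda$ on it.

We have $|j_e|\lesssim\int(1+|Z|^2)\,d\mu$, with the integral taken over the contours of $e$ whose level lies in $\operatorname{supp}\zeta'$. The region $|Z|>1/\delta$ contributes at most $e^{-c/\delta^3}$. Since $\zeta'$ may be supported near any level, Step 1 gives
$$I_e\le\Lambda_e.\tag{4.15}$$

Next, integrate (4.13) against $\mu$. As $u(b)<0$, the first indicator equals $1$ on a fixed neighbourhood of $C_e(b)\times\{0\}$. We estimate the second term by Proposition 4.1 and the third by (4.10). This gives
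$$u(b)-I_e(b)\le\max\{u(a)-I_e(a_0),\,-1/\eta,\,-\Lambda_e\},$$
and the last entry can be omitted if $j_e\ge0$. Letting $\eta\to0$,
$$I_e(b)\ge\min\Big\{I_e(a)+\int_a^bw_e,\ \Lambda_e\Big\},$$
with the same proviso. Combining this with Proposition 4.1(b), we conclude that $I_e'=w_e$ on every edge with $j_e\ge0$. On the remaining edges, $I_e'=w_e$ wherever $I_e<\Lambda$.

**Step 3. The cycle.** Parametrize the cycle in the direction of the current, or in either direction if the current is zero. Let $\Psi$ be the corresponding primitive, and put $k(r)=I_0(r)-\Psi(r)$ for $r\in\mathbf R$.

On ascending edges, $k$ is constant by Step 2. On descending edges, it is nondecreasing because $I_e'\le w_e$. Moreover, $k$ is constant on every interval on which $I_0<\Lambda$. In particular,
$$\Psi(0)-\Psi(1)=k(1)-k(0)\ge0.$$
If this quantity is zero, then $k$ is constant and $\Psi$ is periodic, so (3.3) holds for either orientation.

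Otherwise the orientation is that of Section 3.1, and $I_0$ takes the value $\Lambda$ somewhere on the cycle. For $r'\ge r$, inequality (4.15) gives
$$\Psi(r')=I_0(r')-k(r')\le\Lambda-k(r),$$
with equality at the first $r'\ge r$ where $I_0(r')=\Lambda$. Hence $I_0(r)=\Lambda+\Psi(r)-\max_{r'\ge r}\Psi(r')$. Since $\min I_0=0$, we have shown that $I_0=V$. ∎

### 4.5. Exit times

*Proof of Theorem 3.2.* We work in rescaled time, since the factor $\delta^4$ does not affect the statement. Fix $\eta>0$.

**Lower bound.** On each edge at $m$, take the function $\hat F$ of Corollary 4.3. Choose its lower levels close to $\Phi(m)$, and its two upper levels above $\Phi(\theta_0)$ and just below the level of $\partial D$. We can arrange that $u(a)\le-H_D+\eta$. This defines a function on $\bar D\times\mathbf R^{d\times J}$ that vanishes near $m$ and equals $1$ on $\partial D$.

By (4.10), $\mathbf E\hat F(X_0)\to0$. The positive terms in (4.13) are supported in $\{\Phi\le a\}$, and $Z$ is stationary. Dynkin's formula and (4.10) therefore give
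$$\mathbf P(\tau_D\le t)\le\mathbf E\hat F(X_{t\wedge\tau_D})\le o(1)+t\,e^{-(H_D-2\eta)/\delta^2}.$$
Thus $\tau_D\ge e^{(H_D-3\eta)/\delta^2}$ with probability tending to one.

**Upper bound.** We claim that, for small $\delta$,
$$\mathbf P_x(\tau_D\le\delta^{-4})\ge e^{-(H_D+\eta)/\delta^2}\qquad\text{for all }x\in\bar D\times\{|Z|\le\delta^{1/4}\}.\tag{4.16}$$
Otherwise, (4.16) fails along a sequence $x_\delta\to(\bar\theta,0)$ with $\bar\theta\in\bar D$. The measures
$$\rho=\int_0^\infty\delta e^{-\delta t}P_t(x_\delta,\cdot)\,dt$$
are admissible, and we may assume that they satisfy a weak LDP.

During $[0,1]$, the process stays in any given neighbourhood of $(\bar\theta,0)$ with probability tending to one. Hence $I_0(\bar\theta)=0$. Proposition 4.1 then gives $I_0(m)=0$, and $I_0<H_D+\eta/2$ at some point outside $\bar D$. Therefore
$$e^{-(H_D+\eta/2)/\delta^2}\le\rho(\theta\notin\bar D)\le\mathbf P_{x_\delta}(\tau_D\le\delta^{-4})+e^{-\delta^{-3}},$$
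which is a contradiction.

For $|Z|\ge\delta^{1/4}$ we have
$$\mathcal L|Z|^2=-2\gamma\delta|Z|^2+2dJ\delta^2\le-\delta^2.$$
From any initial law with $\mathbf E|Z|^2\le1$, the mean time to reach $\{|Z|\le\delta^{1/4}\}$ is thus at most $\delta^{-2}$.

Now alternate between waiting for this set and running the process for a time $\delta^{-4}$. Conditionally on the start of a run, $\mathbf E|Z|^2\le1$ at its end. By (4.16), the number of runs needed to exit is dominated by a geometric random variable. It follows that
$$\mathbf E\tau_D\lesssim\delta^{-4}e^{(H_D+\eta)/\delta^2}.$$
Markov's inequality and the lower bound complete the proof. ∎

### 4.6. Selection of the wrong mode

*Proof of Corollary 3.6.* We take $\ell$ to be the identity. Start from a Morse function $\Phi_0$ with at least two local minima, such that $\Phi_0=\Phi_0(m)+|\theta-m|^2$ near each local minimum $m$. If $d=1$, take $\Phi_0$ even, so that $\Psi$ is periodic. Let $V_0$ be its effective potential and let $x_0$ be a zero of $V_0$.

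Choose a local minimum $m\ne x_0$ and a small ball $\mathcal B$ of radius $R$ about $m$ that does not contain $x_0$. On the edges at $m$ we have $dV_0/ds=w_e>0$, so $V_0$ equals a constant $v>0$ on $\partial\mathcal B$.

Define $\Phi$ by replacing $\Phi_0$ in $\mathcal B$ with a smooth radial function $\phi(|\theta-m|)$ that is quadratic near $m$ and agrees with $\Phi_0$ near $\partial\mathcal B$. We require
$$\phi'>0\ \text{ on }(0,R],\qquad\phi(0)<\min\Phi_0,\qquad J^{2/3}\int_0^R(\phi')^{1/3}<v.$$
To achieve this, make $\phi'$ very small except on two intervals: a thin layer next to $R$, and an interval of length $l$ on which $\phi'$ is of order $1/l$. The second interval provides any prescribed depth and contributes only $O(l^{2/3})$ to the integral.

The Reeb graph is unchanged, and $V-V_0$ is constant outside $\mathcal B$. For $d=1$, this uses the symmetry of the modification. Since $N_\kappa\le J$,
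$$V(m)-V(x_0)\ge v-J^{2/3}\int_0^R(\phi')^{1/3}>0.$$
So $V>0$ near $m$, which is the unique global minimizer of $\Phi$. The result follows from Theorem 3.1. ∎

## 5. Proofs of the main results (Gibbs regime)

*Proof of Theorem 3.5.* Measure time in units of $1/\beta$ and start from the invariant distribution. Then
$$d\theta=\mathsf b(\theta,\Xi)\,dt+\sqrt{2/\beta}\,dW,$$
and the probes have correlation time $\beta\varepsilon=o(1/\beta)$. By Taylor's formula, the drift satisfies
$$|\nabla_\theta\mathsf b|\lesssim|\Xi|^2,\qquad|\mathsf b+J^{-1}\Xi\Xi^{\mathsf T}g|\lesssim|\Xi|^2\min\{1,\sigma|\Xi|\}.$$
Let $\vartheta$ solve $d\vartheta=-g(\vartheta)\,dt+\sqrt{2/\beta}\,dW$ with $\vartheta_0=\theta_0$.

**Step 1. Exponential equivalence.** For a stationary Ornstein–Uhlenbeck process $\Xi^\circ$ with unit correlation time, the Feynman–Kac bound and the Gaussian logarithmic Sobolev inequality give [15]
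$$\mathbf E\exp\int_0^tf(\Xi^\circ_s)\,ds\le\big(\mathbf Ee^{2f(\Xi^\circ_0)}\big)^{t/2}.$$
Suppose that $f$ has at most quadratic growth, and apply this to small multiples of $\pm(f-\mathbf Ef)$. It follows that the integral of $f(\Xi)$ over a fixed interval deviates from its mean by a fixed amount with probability at most $2e^{-c/(\beta\varepsilon)}$. This is superexponentially small at speed $\beta$.

Partition $[0,1]$ into intervals of length $h$. On each interval, apply the deviation bound to $|\Xi|^2$, to the entries of $J^{-1}\Xi\Xi^{\mathsf T}-\mathrm I$, and to $|\Xi|^2\min\{1,\sigma_0|\Xi|\}$ for a small fixed $\sigma_0$. For $h\ll\eta$, the probability that $\vartheta$ oscillates by more than $\eta$ on one of the intervals is at most $Ch^{-1}e^{-c\beta\eta^2/h}$. Outside these events, $\int_0^1|\Xi|^2\le2dJ$, and freezing $\vartheta$ on each interval gives
$$\sup_{t\le1}\Big|\int_0^t\big(\mathsf b(\vartheta_s,\Xi_s)+g(\vartheta_s)\big)ds\Big|\lesssim\eta+h+\sigma_0.$$
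Grönwall's lemma yields the same bound for $|\theta_1-\vartheta_1|$. Since $h$ can be arbitrarily small, $(\theta_0,\theta_1)$ and $(\theta_0,\vartheta_1)$ are exponentially equivalent at speed $\beta$.

**Step 2. Consequences of stationarity.** Along a subsequence, $\mu_\beta$ satisfies an LDP with speed $\beta$ and some rate function $I$. By Step 1, Schilder's theorem and the contraction principle, $(\theta_0,\theta_1)$ has rate function $I(x)+\mathcal S(x,x')$. Here $\mathcal S(x,x')$ is the minimum, over paths from $x$ to $x'$, of the action
$$\frac14\int_0^1|\dot\varphi+g(\varphi)|^2=\frac14\int_0^1|\dot\varphi-g(\varphi)|^2+\Phi(\varphi_1)-\Phi(\varphi_0).\tag{5.1}$$
Stationarity gives $I(x')=\min_x\big(I(x)+\mathcal S(x,x')\big)$, so $I$ is continuous.

Put $k=I-\Phi$, and let $\phi_1$ be the time-one map of gradient descent. Using the ascending flow line in (5.1), we get
$$k(x)\le k(\phi_1(x)).\tag{5.2}$$

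We next balance the flow across a boundary, an idea used in general form in [14]. Let $D\ne\mathbf T^d$ be a component of $\{\Phi<b\}$, where $b$ is a regular value. We claim that
$$k(x)\le\min_{\partial D}k\qquad\text{for some }x\in D.\tag{5.3}$$
By stationarity,
$$\mathbf P(\theta_0\in D,\theta_1\notin D)=\mathbf P(\theta_0\notin D,\theta_1\in D).$$
Points just outside $D$ flow into $D$ at no cost, so the right-hand side has rate at most $\min_{\partial D}I$. There is therefore a path from some $x\in\bar D$ to $D^c$ whose action $\mathcal A$ satisfies $I(x)+\mathcal A\le\min_{\partial D}I$.

This path meets $\partial D$. Applying (5.1) up to the hitting time gives $\mathcal A\ge b-\Phi(x)$, and so $k(x)\le\min_{\partial D}k$. If $x$ were on $\partial D$, then $\mathcal A$ would vanish and the path would end in $D$. Hence $x\in D$, which proves (5.3).

**Step 3. The function $k$ is constant.** Let $c_1<\dots<c_n$ be the critical values. We show by induction that $k$ takes finitely many values on $\{\Phi\le c_i\}$. For $i=1$ this set is finite.

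Let $c_i<b<c_{i+1}$, and let $D$ be a component of $\{\Phi<b\}$. The set $D\cap\{\Phi\le c_i\}$ is the decreasing intersection of the compact connected sets $D\cap\{\Phi\le b'\}$ as $b'\downarrow c_i$. It is thus connected, and by the induction hypothesis $k$ equals a constant $k_0$ on it.

Gradient descent from any point of $\bar D$ converges to this set, so $k\le k_0$ on $\bar D$ by (5.2). Among the minimizers of $k$ on $\bar D$, choose one with the lowest value of $\Phi$. By (5.3), this value cannot exceed $c_i$. Hence $k=k_0$ on $\bar D$.

The set $\{\Phi\le c_{i+1}\}$ consists of the closure of $\{\Phi<c_{i+1}\}$ and finitely many local minima, so the induction continues. At $i=n$, continuity shows that $k$ is constant on $\mathbf T^d$. Since $\min I=0$, we obtain $I=\Phi-\min\Phi$. ∎

## 6. Conclusions and perspectives

For a concentrated multimodal target, making the probes faster than the relaxation time $1/\beta$ does not guarantee that (DFOL) finds the dominant mode. The relevant scale is $\beta^{-2}$. Above it, the sampler leaves wells exponentially faster than Langevin dynamics, and it weights them according to $V$ instead of $\Phi$. Several questions remain.

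- We have not treated the boundary case $\varepsilon\asymp\beta^{-2}$, the case $\beta\varepsilon\to\infty$, or larger finite-difference steps. Example 3.4 suggests that, when $\beta\varepsilon\to\infty$, the behaviour depends on whether $J<d$.
- The results are in continuous time. It would be useful to know for which time steps they persist in the scheme of [4].
- The escape mechanism requires noise that stays on while the drift is off. A variant in [12] uses the noise covariance $2\Xi\Xi^{\mathsf T}/J$ and is exact for affine $G$. The present results give a reason to prefer it for concentrated targets, although we have not analyzed it for nonlinear $G$.

## Appendix A. A technical auxiliary result

**Lemma A.1.** Identity (4.4) holds for every regular point $\theta$ and all $p,\kappa>0$.

*Proof.* Put $\omega=2\sqrt p\,|g|$. Multiplying $Z$ on the right by an orthogonal matrix, we may assume that $S$ is diagonal, with entries $s_1\ge\dots\ge s_n>0\ge s_{n+1}\ge\dots\ge s_J$. The quantity to be minimized is
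$$\frac12\sum_{j=1}^J\Big(\sqrt{s_j^2+\omega^2}-s_j\Big)+\frac{|Z|^2}{4\kappa}.$$

The columns $z_1,\dots,z_n$ span an $n$-dimensional subspace of $g^\perp$. The compression $H$ of the Hessian to this subspace is positive definite. By interlacing, its eigenvalues $\lambda_1'\ge\dots\ge\lambda_n'$ satisfy $\lambda_j'\le\lambda_j$.

The vectors $e_j=H^{1/2}z_j/\sqrt{s_j}$ are orthonormal, and $|z_j|^2=s_j\,e_j\cdot H^{-1}e_j$. Hence there is a doubly stochastic matrix $(D_{jk})$ such that
$$|Z|^2\ge\sum_{j,k\le n}D_{jk}\frac{s_j}{\lambda_k'}\ge\sum_{j\le n}\frac{s_j}{\lambda_j'}\ge\sum_{j\le n}\frac{s_j}{\lambda_j}.$$
The middle inequality follows from Birkhoff's theorem and the rearrangement inequality.

For $\lambda>0$, a one-variable minimization gives
$$\min_{s\ge0}\Big(\frac{\sqrt{s^2+\omega^2}-s}2+\frac s{4\kappa\lambda}\Big)=\frac\omega2\,\nu(\kappa\lambda).$$
Each index $j>n$ contributes at least $\frac\omega2\ge\frac\omega2\nu(\kappa\lambda_j)$. This proves the lower bound $\frac\omega2N_\kappa(\theta)$.

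The bound is attained as follows. When $\kappa\lambda_j>\frac12$, take $z_j$ along the $j$-th tangential eigenvector, with the optimal length. Otherwise take $z_j=0$. ∎
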